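# Which minimizer does time averaged SGD select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limit point of time averaged SGD for smooth convex finite sums whose set of minimizers is a convex body. For vanilla SGD with nonincreasing step sizes, the average converges in probability if and only if $\sum\alpha_k^2<\infty$ or $\alpha_n\sum_{k\le n}\alpha_k\to\infty$. Thus $k^{-1/2}$ is the only admissible power schedule for which it diverges. Under the second condition the limit is a deterministic minimizer, which in general depends on the noise covariance. For momentum SGD and Nesterov accelerated SGD with power schedules and damping $\mu_k$, the selected minimizer changes at $\mu_k^3\asymp\alpha_k$. With stronger damping it is the one selected by vanilla SGD. With weaker damping, on every polytope of minimizers and from almost every initial state, it is the centroid, for every nondegenerate noise covariance.

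## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}f(x):=\frac1S\sum_{i=1}^Sf_i(x),\tag{1.1}$$
where each $f_i$ is convex and has an $L$-Lipschitz gradient. Let $s_1,s_2,\dots$ be independent and uniform on $\{1,\dots,S\}$, and let $\mathcal F_k=\sigma(s_1,\dots,s_k)$. Following Xiao and Yang [17], we consider three methods, started from deterministic data:

- vanilla SGD (vSGD),
$$x_k=x_{k-1}-\alpha_k\nabla f_{s_k}(x_{k-1});\tag{1.2}$$
- momentum SGD (mSGD, $\theta=0$) and Nesterov accelerated SGD (NaSGD, $\theta=1$), with damping $\mu_k$,
$$\begin{aligned}y_{k-1}&=x_{k-1}+\theta\alpha_k(1-\mu_k\alpha_k)v_{k-1},\\ v_k&=(1-\mu_k\alpha_k)v_{k-1}-\alpha_k\nabla f_{s_k}(y_{k-1}),\qquad x_k=x_{k-1}+\alpha_kv_k.\end{aligned}\tag{1.3}$$

The step sizes are positive and satisfy the divergence condition
$$\alpha_k\to0,\qquad T_n:=\sum_{k\le n}\alpha_k\to\infty,\tag{1.4}$$
and the time average is $\bar x_n=T_n^{-1}\sum_{k\le n}\alpha_kx_{k-1}$.

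Theorem 7 of [17] states that $\mathbb Ef(\bar x_n)\to\min f$ for vSGD under (1.4) alone. It needs neither square summability nor uniqueness of the minimizer, and it concerns only the value of $f$. We ask whether the point $\bar x_n$ converges, to which minimizer, and whether momentum changes the answer.

Each $\nabla f_i$ takes a constant value $g_i$ on $K=\operatorname{argmin}f$; see (2.1). We assume throughout that
$$K\text{ is compact with nonempty interior},\qquad \Sigma:=\frac1S\sum_ig_ig_i^T\text{ is positive definite}.\tag{1.5}$$
For example, in Huber regression, two well separated responses at the same design point give a loss that is minimal on a slab. Every polytope with nonempty interior is the solution set of such a problem, and (1.5) then holds.

The average $\bar x_n$ is the standard output of convex stochastic approximation, often with $\alpha_k\propto k^{-1/2}$ [10]. Convergence to a point is known for square summable step sizes, for iterates [12, 13] and for averages [1]. Those results do not identify the limit. Projected Langevin iterations with added isotropic Gaussian noise sample a convex body uniformly [2], but the noise in (1.2) is discrete and usually anisotropic.

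The closest work on selection concerns smooth manifolds of minimizers, in the limit of small learning rate or small noise. Li, Wang and Arora [9] derived a limiting diffusion for SGD. Wang et al. [16] showed that momentum leaves this diffusion unchanged when $1-\beta$ is a power, smaller than one, of the effective learning rate; here $\beta$ is the momentum parameter. Cowsik, Can and Glorioso [4] found the scaling $1-\beta\sim(\text{learning rate})^{2/3}$ by matching time scales, and suggested that the motion is qualitatively different beyond it. In (1.3) the learning rate is $\alpha_k^2$ and $1-\beta\approx\mu_k\alpha_k$, so their scaling is $\mu_k^3\asymp\alpha_k$. We know of no earlier theorem identifying the selected minimizer on both sides of it.

Let $\pi_\Sigma$ be the invariant law of Brownian motion with covariance $\Sigma$, normally reflected in $K$, and let $x_\Sigma$ be its mean. Our contributions are the following.

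- *Time average of vSGD.* Theorem 1 gives a necessary and sufficient condition on nonincreasing step sizes for $\bar x_n$ to converge. When the steps are not square summable, the only possible limit is $x_\Sigma$.

- *Time average of mSGD and NaSGD.* For $\alpha_k\propto k^{-a}$ and $\mu_k\propto k^{-b}$, with $0\le b<a$ and $a+b<1$, Theorems 2 and 3 give the following almost sure behavior.

| Exponents | Behavior of $\bar x_n$ |
|---|---|
| $a-b>1/2$ | converges, as does $x_n$ |
| $a-b=1/2$ | diverges |
| $a-b<1/2$ and $a>3b$ | converges to $x_\Sigma$ |
| $a<3b$ | converges to the centroid of $K$ for almost every $(x_0,v_0)$, if $K$ is a polytope or $\Sigma=\sigma^2I$ |

- *Equidistribution under weak damping.* The last row is the main result. There the iterates move like a billiard ball in $K$. Equidistribution of billiard orbits is known for rational polygons [7], but not for general polytopes. We do not need it, because an entropy estimate for the random choice of $s_k$ supplies enough regularity. This use of weak noise is in the spirit of [11].

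Section 2 treats vSGD, Section 3 treats mSGD and NaSGD, and Section 4 concludes. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line.

We use two standard facts about square integrable martingales. First, $M_n=O(1+\langle M\rangle_n^q)$ almost surely for every $q>1/2$. Second, if the brackets of a family of martingales starting at zero are bounded in probability, or tend to zero in probability, then so do the martingales.

## 2 Convergence of the time average for vSGD

We normalize so that $\min f=0$ and $K$ contains the ball $B(0,r)$. Let $\Pi$ be the projection onto $K$. Put $D_p(x)=\langle x-p,\nabla f(x)\rangle$ for $p\in K$, and $D=D_0$. With $g_i=\nabla f_i(0)$ we have $\sum_i g_i=0$, and convexity and smoothness give
$$D_p\ge f,\qquad D\ge r\|\nabla f\|,\qquad\|\nabla f\|^2\le2Lf,\qquad\frac1S\sum_i\|\nabla f_i-g_i\|^2\le2Lf.\tag{2.1}$$
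The last inequality is the average of $\|\nabla f_i(x)-g_i\|^2\le2L(f_i(x)-f_i(0)-\langle g_i,x\rangle)$. Since $K$ is compact, for each $\delta>0$,
$$\operatorname{dist}(x,K)\le\delta+C_\delta f(x).\tag{2.2}$$

Let $\mathcal N$ be the compact set of pairs $(x,\nu)$ with $x\in\partial K$, $\|\nu\|=1$ and $\langle\nu,p-x\rangle\le0$ for all $p\in K$. Because $D_p\ge0$,
$$y_j\notin K,\ f(y_j)\to0\ \Longrightarrow\ \text{all limit points of }\Big(y_j,\frac{\nabla f(y_j)}{\|\nabla f(y_j)\|}\Big)\text{ lie in }\mathcal N.\tag{2.3}$$
Write $\mathcal Lu=\frac12\operatorname{tr}(\Sigma\nabla^2u)$. Call a polynomial $u$ *inward* if $\langle\nabla u(x),\nu\rangle<0$ on $\mathcal N$.

We need two lemmas. The first identifies limits of occupation measures, a strategy used for decreasing step schemes in [8]. Characterizations of this kind are due to Echeverría and Weiss, and to Kang and Ramanan [6]. We give a proof for arbitrary convex bodies, using the sup-convolution of viscosity theory [5].

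**Lemma 1.** *There is exactly one probability measure $\pi$ on $K$ such that $\int\mathcal Lu\,d\pi\le0$ for every inward $u$, namely $\pi_\Sigma$. If $\Sigma=\sigma^2I$, it is the uniform law.*

*Proof.* Let $W$ be a Brownian motion with covariance $\Sigma$. By Tanaka [15], for each $x\in K$ there is a unique $K$-valued process
$$X_t^x=x+W_t-\int_0^t\nu_s\,d\ell_s,$$
with $\ell$ continuous and nondecreasing and $(X^x_s,\nu_s)\in\mathcal N$ for $d\ell$-almost every $s$. The same holds when a Lipschitz drift is added. By the definition of $\mathcal N$, the distance $\|X_t^x-X_t^y\|$ is nonincreasing. So the semigroup $P_t$ does not increase Lipschitz constants, and it has an invariant law. By Itô's formula, this law satisfies the stated inequality.

To see that the invariant law is unique, start a process $Y$ at $y$, driven by $W$, with the additional drift $\epsilon(X^x-Y)$. Then $\|X^x_t-Y_t\|\le C\exp(-\epsilon t)$. By Girsanov's theorem and Pinsker's inequality, the laws of $Y$ and $X^y$ differ by at most $C\sqrt\epsilon$ in total variation. Hence $P_t\phi(x)-P_t\phi(y)\to0$ for every Lipschitz $\phi$, which gives uniqueness.

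Now let $\pi$ satisfy the inequality. We have $\langle x,\nu\rangle\ge r$ on $\mathcal N$. Subtracting a multiple of $\|x\|^2$ and approximating by polynomials, we obtain
$$\int\mathcal LU\,d\pi\le C\max_{\mathcal N}\langle\nabla U(x),\nu\rangle^+\qquad(U\in C^2(\mathbb R^d)).\tag{2.4}$$
Fix a Lipschitz $\phi$ and $T>0$, and set $u=\int_0^TP_t\phi\,dt$ and $\psi=P_T\phi-\phi$. Both are Lipschitz on $K$, and $(P_tu-u)/t\to\psi$ uniformly as $t\to0$. Define
$$u^\epsilon(x)=\max_{y\in K}\Big\{u(y)-\frac{\|x-y\|^2}{2\epsilon}\Big\},$$
and let $y_x$ be a maximizer. Then $\nabla u^\epsilon(x)=(y_x-x)/\epsilon$ almost everywhere, and $\|y_x-x\|\le C\epsilon$ for $x\in K$. Using $X_t^{y_x}$ as a competitor in $u^\epsilon(X_t^x)$ gives
$$P_tu^\epsilon(x)-u^\epsilon(x)\ge P_tu(y_x)-u(y_x)\ge t\big(\psi(x)-C\epsilon-o(1)\big).$$
On compact subsets of $\operatorname{int}K$ we have $P_tu^\epsilon(x)=\mathbb Eu^\epsilon(x+W_t)+o(t)$ uniformly. Therefore $\mathcal Lu^\epsilon\ge\psi-C\epsilon$ in $\operatorname{int}K$, in the sense of distributions.

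Let $U(x)=(u^\epsilon*\varphi)((1-\delta)x)$, where $\varphi$ is a mollifier supported in $B(0,\delta r/2)$. Then $\mathcal LU\ge\psi-C(\epsilon+\delta)$ on $K$. Since the maximizers lie in $K$, we also have $\langle\nabla U(x),\nu\rangle\le C\delta/\epsilon$ on $\mathcal N$. Apply (2.4), let $\delta\to0$, and then let $\epsilon\to0$. This gives $\int\psi\,d\pi\le0$. The same holds for $-\phi$, so $\pi$ is invariant.

Finally, if $\Sigma=\sigma^2I$, the uniform law satisfies the inequality by the divergence theorem. ∎

The second lemma rules out convergence. On a window where the noise has total variance of order one, the drift has bounded variation and cannot cancel the noise.

**Lemma 2.** *Let $z_k=z_{k-1}-\eta_k\nabla f_{s_k}(y_{k-1})$, where $(y_k)$ is adapted and $\eta_k>0$ is deterministic, with $\eta_k\to0$ and $\sum\eta_k^2=\infty$. Let $m'$ be the first $n$ with $\sum_{m<k\le n}\eta_k^2\ge1$. Suppose that, for $m$ in an infinite set of integers,*

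*(i) $\alpha_k\ge\kappa\eta_k^2T_k$ for $m<k\le m'$, with $\kappa$ independent of $m$;*

*(ii) the variables $R_m=\sum_{m<k\le m'}\eta_kD(y_{k-1})$ are bounded in probability.*

*Then $\bar z_n=T_n^{-1}\sum_{k\le n}\alpha_kz_{k-1}$ diverges almost surely and does not converge in probability.*

*Proof.* Fix $J$, and let $m\to\infty$ in the given set. Split $(m,m']$ into $3J$ blocks $I_j=(n_{j-1},n_j]$, each with $\sum_{I_j}\eta_k^2\to1/(3J)$. The $\alpha$-weighted average of $z_{k-1}$ over $I_j$ is
$$Z_j=\bar z_{n_{j-1}}+\frac{T_{n_j}}{T_{n_j}-T_{n_{j-1}}}(\bar z_{n_j}-\bar z_{n_{j-1}}).$$
By (i), the fraction is at most $CJ$. Put $E_m=\sum_{j\le J}\|Z_{3j}-Z_{3j-2}\|$. Then $E_m\to0$ on the event that $\bar z_n$ converges. Likewise, $E_m\to0$ in probability if $\bar z_n$ converges in probability.

We can write $Z_{3j}-Z_{3j-2}=\sum_kt_k(z_k-z_{k-1})$, summed over $I_{3j-2}\cup I_{3j-1}\cup I_{3j}$. The weights $t_k\in[0,1]$ are deterministic and equal $1$ on $I_{3j-1}$. Decompose
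$$\nabla f_{s_k}(y_{k-1})=g_{s_k}+\nabla f(y_{k-1})+\varepsilon_k.$$
By (2.1), $\varepsilon_k$ is a martingale difference with conditional variance at most $2LD(y_{k-1})$. Its contribution has bracket at most $2LR_m\max_{k>m}\eta_k$, and so tends to zero in probability. With $W_j=\sum t_k\eta_kg_{s_k}$, summed over the $j$-th triple of blocks, we get
$$E_m\ge\sum_{j\le J}\|W_j\|-R_m/r-o_{\mathbb P}(1).$$

The $W_j$ are independent, $\mathbb E\|W_j\|^2\asymp1/J$, and $\mathbb E\|W_j\|^4\le C/J^2$. By Hölder's inequality, $\sum_j\|W_j\|$ has mean at least $\kappa\sqrt J$, while its variance is at most $C$. These constants do not depend on $J$. By (ii), $\limsup_m\mathbb P(E_m\le1)$ is arbitrarily small when $J$ is large. Both conclusions follow. ∎

**Theorem 1.** *Assume (1.4) and (1.5), and let $\alpha_k$ be nonincreasing. For vSGD, exactly one of the following cases occurs.*

*(a) $\sum\alpha_k^2<\infty$. Then $x_n$ and $\bar x_n$ converge almost surely to a point of $K$.*

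*(b) $\alpha_nT_n\to\infty$. Then $\bar x_n\to x_\Sigma$ in probability.*

*(c) $\sum\alpha_k^2=\infty$ and $\liminf\alpha_nT_n<\infty$. Then $\bar x_n$ diverges almost surely and does not converge in probability.*

*Proof.* The cases are exclusive because $\alpha_nT_n\le\sum_{k\le n}\alpha_k^2$. By (2.1), for $p\in K$ and large $k$,
$$\mathbb E[\|x_k-p\|^2\mid\mathcal F_{k-1}]\le\|x_{k-1}-p\|^2-\alpha_kD_p(x_{k-1})+C\alpha_k^2.\tag{2.5}$$
Summation gives
$$\sum_{k\le n}\alpha_k\mathbb Ef(x_{k-1})=o(T_n).\tag{2.6}$$

(a) This case is classical. By (2.5) and the Robbins–Siegmund theorem [12], almost surely $\liminf f(x_n)=0$ and $\|x_n-p\|$ converges for all $p$ in a countable dense subset of $K$. It then converges for all $p\in K$. Take $p$ to be a cluster point of $x_n$ in $K$.

(b) Let $u$ be inward. By (2.3), $\langle\nabla u,\nabla f\rangle\le0$ on $\{f\le2\epsilon\}$ for some $\epsilon>0$. Add a constant so that $u\ge0$ on this set. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,\epsilon]$ and to $0$ on $[2\epsilon,\infty)$. Then $\tilde u=\chi(f)u$ has compact support and Lipschitz gradient, and $\langle\nabla\tilde u,\nabla f\rangle\le0$ everywhere.

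For each $\delta>0$ and all large $k$, Taylor's formula and (2.1) give
$$\mathbb E[\tilde u(x_k)\mid\mathcal F_{k-1}]-\tilde u(x_{k-1})\ge\alpha_k^2\big(\mathcal Lu(\Pi x_{k-1})-\delta-C_\delta f(x_{k-1})\big).$$
Indeed, near $K$ the second order term is within $\delta\alpha_k^2$ of $\alpha_k^2\mathcal Lu(\Pi x_{k-1})$, and everywhere it is $O(\alpha_k^2(1+f))$.

Divide by $\alpha_k$ and sum. Summation by parts gives
$$\sum_{k\le n}\alpha_k^{-1}\big(\tilde u(x_k)-\tilde u(x_{k-1})\big)=O(1/\alpha_n)=o(T_n).$$
The martingale $\sum_{k\le n}\alpha_k^{-1}(\tilde u(x_k)-\mathbb E[\tilde u(x_k)\mid\mathcal F_{k-1}])$ has variance at most
$$C\sum_{k\le n}\big(1+\mathbb Ef(x_{k-1})\big)\le CT_n/\alpha_n=o(T_n^2).$$
Put $\pi_n=T_n^{-1}\sum_{k\le n}\alpha_k\delta_{\Pi x_{k-1}}$. Together with (2.6), these estimates show that $(\int\mathcal Lu\,d\pi_n)^+\to0$ in probability.

Every subsequence has a further subsequence along which this holds almost surely for all inward $u$ with rational coefficients. Lemma 1 gives $\pi_n\to\pi_\Sigma$ in probability. By (2.2) and (2.6), $\bar x_n\to x_\Sigma$ in probability.

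(c) We apply Lemma 2 with $z=y=x$ and $\eta=\alpha$. Monotonicity gives
$$\alpha_kT_k\le\alpha_nT_n+\sum_{n<j\le k}\alpha_j^2\qquad(k>n).\tag{2.7}$$
Take large $n$ along which $\alpha_nT_n$ is bounded. Then $\alpha_kT_k\le C$ on $(n,n']$, so $T_{n'}-T_n\ge\kappa T_{n'}$. By (2.6), there is $m\in[n,n')$ with $\mathbb Ef(x_m)\le1$.

For these $m$, condition (i) follows from (2.7). The points $x_m$ are bounded in probability by (2.2), and (2.5) gives $\mathbb E[R_m\mid\mathcal F_m]\le\|x_m\|^2+C$. This proves (ii). ∎

**Remark 1.** Among the schedules $\alpha_k\propto k^{-a}$ with $0<a\le1$, the average diverges only for $a=1/2$. For $\alpha_k\sim k^{-1/2}(\log k)^{-s}$, it diverges exactly when $0\le s\le1/2$.

**Remark 2.** The point $x_\Sigma$ can be far from the centroid. In coordinates $(x^1,x^2)$, let $K=\{x^2\ge0,\ |x^1|+x^2\le1\}$. Take the four functions $f_i=\frac12\operatorname{dist}(\cdot,K)^2+\langle g_i,\cdot\rangle$ with $g_i=(\pm1,\pm\frac1{10})$.

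The polynomial $u=((x^1)^2-1)(x^2)^2$ satisfies $\langle\nabla u,\nu\rangle\le0$ on $\mathcal N$ and $\mathcal Lu\ge(x^2)^2-\frac1{100}$. By (2.4), the height of $x_\Sigma$ is at most $1/10$. The height of the centroid is $1/3$.

## 3 Convergence of the time average for mSGD and NaSGD

In this section we treat both methods in (1.3) together, with
$$\alpha_k=\alpha_1k^{-a},\quad\mu_k=\mu_1k^{-b},\qquad0\le b<a,\quad a+b<1,\quad\alpha_1\mu_1<1,\quad L\alpha_1^2<1.\tag{3.1}$$
Write
$$\lambda_k=\alpha_k\mu_k,\qquad\gamma_k=\alpha_k/\mu_k,\qquad G_k=\nabla f_{s_k}(y_{k-1}),\qquad\xi_k=\nabla f(y_{k-1})-G_k.$$
Thus $\alpha_k^2=\gamma_k\lambda_k$ and $k\lambda_k\to\infty$.

We will change weights using two consequences of summation by parts, valid for $0\le s<1$. Convergence in Cesàro mean is equivalent to convergence in the mean with weights $k^{-s}$, and the limits agree. A nonnegative sequence with bounded Cesàro means also has bounded weighted means.

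### 3.1 Lyapunov analysis

We use an auxiliary sequence that moves like vSGD, as in [13, 16]. Put
$$c_k=\sum_{j>k}\alpha_j\prod_{i=k+1}^j(1-\lambda_i),\qquad z_k=x_k+c_kv_k,\qquad\eta_k=\alpha_k(\alpha_k+c_k).$$
Since $c_{k-1}=(1-\lambda_k)(\alpha_k+c_k)$, we have $z_k=z_{k-1}-\eta_kG_k$.

The number $c_k$ is the mean of the increasing sequence $(1-\lambda_j)/\mu_j$ under the probability weights $\lambda_j\prod_{k<i<j}(1-\lambda_i)$, $j>k$. The total weight beyond $j$ is at most $\exp(-\sum_{k<i\le j}\lambda_i)$. As $a+b<1$, it follows that $c_k$ is nondecreasing and $c_k\sim1/\mu_k$. The recursion for $c_k$ then gives
$$\eta_k\sim\gamma_k\sim\lambda_kc_k^2,\qquad c_k-c_{k-1}=o(\alpha_k),\qquad c_k^2-c_{k-1}^2=o(\eta_k).\tag{3.2}$$

For $p\in K$, define
$$V_k(p)=\tfrac12\|z_k-p\|^2+c_k^2\big(2f(x_k)+\tfrac12\|v_k\|^2\big).$$
Abbreviate $(x,y,v,z)=(x_{k-1},y_{k-1},v_{k-1},z_{k-1})$ and $N=1+f(x)+\|v\|^2$. Smoothness gives $f(x)\le2f(y)+L\alpha_k^2\|v\|^2$, and the same with $x$ and $y$ exchanged. Hence $\|G_k\|^2\le CN$. Expanding each term of $V_k$, we find
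$$\begin{aligned}f(x_k)-f(x)&=\alpha_k\langle\nabla f(y),v\rangle+O\big(\alpha_k^2(\sqrt{Nf(x)}+\|v\|^2+\|v_k\|^2)\big),\\ \tfrac12\|v_k\|^2-\tfrac12\|v\|^2&=-\lambda_k\|v\|^2-\alpha_k\langle G_k,v\rangle+\tfrac12\|\lambda_kv+\alpha_kG_k\|^2,\\ \tfrac12\|z_k-p\|^2-\tfrac12\|z-p\|^2&=-\eta_kD_p(y)-\alpha_kc_k^2\langle\nabla f(y),v\rangle+\eta_k\langle\xi_k,z-p\rangle+O(\eta_k^2N).\end{aligned}\tag{3.3}$$
The terms in $\langle\nabla f(y),v\rangle$ cancel in $V_k$. By (3.2) and $D_p\ge f$, for all large $k$ and all $p\in K$,
$$V_k(p)\le V_{k-1}(p)-\frac{\eta_k}2\big(D_p(y)+\|v\|^2\big)+C\eta_k^2+\Delta_k(p).\tag{3.4}$$
Here $\Delta_k(p)=\langle\xi_k,\eta_k(z-p)+\alpha_kc_k^2v\rangle$ is a martingale difference with
$$|\Delta_k(p)|^2\le C\eta_k^2NV_{k-1}(p).\tag{3.5}$$

**Lemma 3.** *Almost surely, $f(x_n)\to0$ and $v_n\to0$. If $a>3b$, then also $c_n^2(f(x_n)+\|v_n\|^2)\to0$.*

*Proof.* Let $(\omega_k,\sigma_k)=(1,c_k^{-2})$ if $a>3b$, and $(\omega_k,\sigma_k)=(c_k^{-2},1)$ otherwise. In both cases $\omega_k$ is nonincreasing and $\omega_k\sigma_k\eta_k\sim\lambda_k$. Moreover, $\rho_k=\eta_k/\sigma_k$ is of the order of a negative power of $k$. It suffices to prove that $X_k=\omega_kV_k(\Pi z_k)\to0$.

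Fix $\delta\in(0,1)$. If $X_{k-1}\ge\delta$, then $f(y)+\|v\|^2\ge\kappa\sigma_k$ for some $\kappa=\kappa(\delta)$. Otherwise (2.2) would make every term of $X_{k-1}$ small. Apply (3.4) with $p=\Pi z_{k-1}$, and use $V_k(\Pi z_k)\le V_k(p)$. For large $k$ this gives
$$X_k\le X_{k-1}-\kappa\lambda_k+\Delta_k'\quad\text{on }\{X_{k-1}\ge\delta\},$$
where $\Delta'_k=\omega_k\Delta_k(\Pi z_{k-1})$. Since $X_k\ge0$ and $\sum\lambda_k=\infty$, almost surely $X_k<\delta$ infinitely often.

On $\{X_{k-1}\le3\}$, the quantity $N$ is bounded. There (3.4) and (3.5) give $|\Delta_k'|^2\le C\lambda_k\rho_k$ and $X_k\le X_{k-1}+o(1)$. So every late passage from below $\delta$ to above $3\delta$ contains an excursion that starts in $[\delta,2\delta]$ at some time $m$ and leaves $[\delta,3\delta]$ through the top.

By Hoeffding's lemma, for a small $\kappa'>0$, the process $\exp(\kappa'X_k/\rho_m)$, $k\ge m$, stopped on leaving this interval, is a supermartingale. The excursion therefore has probability at most $\exp(-\kappa'\delta/\rho_m)$, which is summable in $m$. The Borel–Cantelli lemma gives $\limsup X_k\le3\delta$. ∎

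From now on, constants and $o(\cdot)$ terms may depend on the sample path. By Lemma 3 and (2.1), the sequence $(x_k,v_k)$ is bounded and $G_k-g_{s_k}\to0$.

### 3.2 Constant or slowly vanishing damping

Under (3.1), the inequality $a-b\ge1/2$ implies $a>3b$.

**Theorem 2.** *Assume (1.5), (3.1) and $a>3b$. For mSGD and NaSGD, from every initial state, the following hold almost surely.*

*(a) If $a-b>1/2$, then $x_n$ and $\bar x_n$ converge to a point of $K$.*

*(b) If $a-b<1/2$, then $n^{-1}\sum_{k\le n}\delta_{x_k}\to\pi_\Sigma$ weakly, and $\bar x_n\to x_\Sigma$.*

*(c) If $a-b=1/2$, then $\bar x_n$ diverges.*

*Proof.* By Lemma 3, $z_n-x_n\to0$ and $z_n-y_n\to0$.

(a) Here $\sum\eta_k^2<\infty$, so $V_n(p)$ converges by (3.4) and [12]. By Lemma 3, $\|z_n-p\|$ converges too. We conclude as in Theorem 1(a).

(b) Let $u$ be inward. By (2.3), $\langle\nabla u(z_{k-1}),\nabla f(y_{k-1})\rangle\le0$ for large $k$. Hence
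$$\frac{u(z_k)-u(z_{k-1})}{\gamma_k^2}\ge\frac{\eta_k}{\gamma_k^2}\langle\nabla u(z_{k-1}),\xi_k\rangle+\frac12g_{s_k}^T\nabla^2u(z_{k-1})g_{s_k}+o(1).$$
The sum of the left side over $k\le n$ is $O(\gamma_n^{-2})=o(n)$. The first term on the right sums to a martingale with bracket $O(n^{1+2(a-b)})$, so its sum is $o(n)$. The second term differs from $\mathcal Lu(z_{k-1})$ by a bounded martingale difference. Thus
$$\limsup_n\frac1n\sum_{k\le n}\mathcal Lu(z_{k-1})\le0.$$
Apply this to the inward polynomials with rational coefficients, use Lemma 1, and change weights.

(c) Here $\eta_k^2\asymp1/k$ and $T_k\asymp k\alpha_k$, so condition (i) of Lemma 2 holds for all $m$. By (3.4),
$$R_m\le2V_m(0)+C+2\sum_{m<k\le m'}\Delta_k(0).$$
By Lemma 3 and (3.5), both $V_m(0)$ and the bracket of the last sum are almost surely bounded in $m$. This gives (ii). So $\bar z_n$ diverges, and so does $\bar x_n$. ∎

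### 3.3 Rapidly vanishing damping

The velocity is typically of size $\sqrt{\gamma_k}$ and persists for about $1/\lambda_k$ steps. In that time the iterate travels a distance of order $\sqrt{\alpha_k/\mu_k^3}$. When $a<3b$, this distance tends to infinity, and the selected minimizer changes.

**Theorem 3.** *Assume (1.5), (3.1) and $a<3b$. Suppose that $K$ is a polytope, or that $\Sigma=\sigma^2I$. For mSGD and NaSGD, and for Lebesgue almost every $(x_0,v_0)$, almost surely $n^{-1}\sum_{k\le n}\delta_{x_k}$ converges weakly to the uniform law on $K$, and*
$$\bar x_n\longrightarrow\frac1{\operatorname{vol}K}\int_Kx\,dx.$$

We first prove two lemmas, under (1.5), (3.1) and $a<3b$. Note that now $a-b<(a+b)/2<1/2$.

**Lemma 4.** *Let $B_k=\gamma_k^{-1}(D(y_{k-1})+\|v_{k-1}\|^2)$ and $\bar B_n=\sum_{k\le n}B_k$. Almost surely, $\bar B_n=O(n)$.*

*Proof.* Since $x_k$ is bounded,
$$\gamma_k^{-2}V_{k-1}(0)\le C(\gamma_k^{-2}+B_k/\lambda_k).$$
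Multiply (3.4), with $p=0$, by $\gamma_k^{-2}$ and sum. Summation by parts gives
$$\sum_{k\le n}\gamma_k^{-2}\big(V_{k-1}(0)-V_k(0)\big)\le C+C\sum_{k\le n}\frac{\gamma_k^{-2}+B_k/\lambda_k}k=o(n+\bar B_n).$$
By (3.5), the martingale $\sum_{k\le n}\gamma_k^{-2}\Delta_k(0)$ has bracket at most
$$C(n^{1+2(a-b)}+n^{a+b}\bar B_n)\le C(n+\bar B_n)^{2-\epsilon}$$
for some $\epsilon>0$. So it is also $o(n+\bar B_n)$. We obtain $\bar B_n\le Cn+o(n+\bar B_n)$. ∎

Set $\gamma_0=\gamma_1$, and introduce the rescaled velocity and energy
$$w_k=\frac{v_k}{\sqrt{\gamma_k}},\qquad e_k=\frac{f(x_k)}{\gamma_k}+\frac12\|w_k\|^2,\qquad\zeta_k=(x_k,w_k,e_k).$$
Put $h_k=\gamma_k\sqrt{\lambda_k}$. The condition $a<3b$ says exactly that $\lambda_k=o(h_k)$. From (1.3), (3.3), Lemma 3 and $\gamma_{k-1}/\gamma_k=1+o(\lambda_k)$, we get
$$\begin{aligned}x_k-x_{k-1}&=h_kw_k,\\ w_k-w_{k-1}&=-\sqrt{\lambda_k}\,G_k+O(\lambda_k\|w_{k-1}\|),\\ e_k-e_{k-1}&=\sqrt{\lambda_k}\langle\xi_k,w_{k-1}\rangle+\lambda_k\big(\tfrac12\|g_{s_k}\|^2-\|w_{k-1}\|^2\big)+o(\lambda_k)(1+e_{k-1}).\end{aligned}\tag{3.6}$$

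Let
$$\Lambda_n=\sum_{k\le n}\lambda_k,\qquad\varrho_n=\Lambda_n^{-1}\sum_{k\le n}\lambda_k\delta_{\zeta_{k-1}}.$$
By Lemma 4 and (2.1), the sequences $e_{k-1}$ and $\|\nabla f(y_{k-1})\|/\gamma_k$ have bounded $\lambda$-weighted means. Hence $(\varrho_n)$ is tight. Every limit point is carried by $\{x\in K,\ \|w\|^2\le2e\}$, and satisfies $e=\frac12\|w\|^2$ almost everywhere on $\{x\in\operatorname{int}K\}$.

**Lemma 5.** *For almost every $(x_0,v_0)$, almost surely, every limit point $\varrho$ of $(\varrho_n)$ has the following properties.*

*(a) $\int\|w\|^2d\varrho\le\frac12\operatorname{tr}\Sigma$.*

*(b) There is $C<\infty$ such that, for every smooth $\psi(x,w,e)$ that vanishes for large $e$,*
$$\Big|\int\langle w,\nabla_x\psi\rangle\,d\varrho\Big|\le C\sup\big\{|\langle\nu,\nabla_w\psi(x,w,e)\rangle|:(x,\nu)\in\mathcal N,\ \|w\|^2\le2e\big\}.$$

*(c) There is a vector field $A(x,w)$ with $\int A^T\Sigma A\,d\varrho\le2d$ such that*
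$$\int\operatorname{div}_w\phi\,d\varrho=\int\langle A,\phi\rangle\,d\varrho\qquad\text{for all }\phi\in C_c^\infty(\mathbb R^{2d};\mathbb R^d).$$

*Proof.* In (b) and (c), we prove an inequality for each fixed test function. A countable $C^1$-dense family then gives it for all test functions simultaneously.

(a) Sum the last line of (3.6) and use $e_n\ge0$. The martingale terms have brackets $O(\Lambda_n)$. Hence $\limsup\int\|w\|^2d\varrho_n\le\frac12\operatorname{tr}\Sigma$.

(b) By (3.6), $|e_k-e_{k-1}|=o(1+e_{k-1})$. So only steps with bounded energy contribute to the increments of $\psi$. Taylor's formula at $\zeta_{k-1}$ gives
$$\frac{\psi(\zeta_k)-\psi(\zeta_{k-1})}{h_k}=\langle w_{k-1},\nabla_x\psi\rangle-\frac{\langle\nabla f(y_{k-1}),\nabla_w\psi\rangle}{\gamma_k}+\frac{\langle\xi_k,\nabla_w\psi+w_{k-1}\partial_e\psi\rangle}{\gamma_k}+O\Big(\frac{\lambda_k}{h_k}\Big).$$
The left side sums to $O(1/h_n)=o(n)$. The third term on the right sums to a martingale with bracket $O(n^{1+2(a-b)})$, and the last term tends to zero.

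So the sum of the first two terms on the right tends to zero in Cesàro mean, and hence in $\lambda$-weighted mean. By (2.3), the absolute value of the second term is at most $\|\nabla f(y_{k-1})\|/\gamma_k$ times the supremum in (b) plus $o(1)$. The weighted means of $\|\nabla f(y_{k-1})\|/\gamma_k$ are bounded, which proves (b).

(c) We use a change of variables modeled on the integral fluctuation theorem of statistical physics [14]. Write $Y_k=(x_k,v_k)=\Theta_{k,s_k}(Y_{k-1})$. Each $\Theta_{k,i}$ is a bi-Lipschitz bijection of $\mathbb R^{2d}$, with Jacobian at least
$$J_k=(1-\lambda_k)^d(1-L\alpha_k^2)^d.$$
For mSGD, it is a composition of two triangular maps, with Jacobian $(1-\lambda_k)^d$. For NaSGD, it is the shear $(x,v)\mapsto(y,v)$ followed by
$$(y,v)\mapsto\big(y-\alpha_k^2\nabla f_i(y),\ (1-\lambda_k)v-\alpha_k\nabla f_i(y)\big).$$

Fix $\phi$, and set
$$q_{k,i}(x,v)=1+\sqrt{\lambda_k}\,\big\langle g_i,\phi(x,v/\sqrt{\gamma_k})\big\rangle.$$
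For the finitely many $k$ at which this can fall below $1/2$, set $q_{k,i}=1$ instead. Since $\sum_i g_i=0$, we have $S^{-1}\sum_iq_{k,i}=1$. Therefore, for every function $p\ge0$,
$$J_k\int\frac1S\sum_i(q_{k,i}\,p)(\Theta_{k,i}Y)\,dY\le\int p(Y)\,dY.$$
Iterating backward from time $n$ yields
$$\int\mathbb E_{Y_0}\Big[\exp(-\|Y_n\|^2)\prod_{k\le n}J_k\,q_{k,s_k}(Y_k)\Big]dY_0\le\int\exp(-\|Y\|^2)\,dY.$$
Multiply by $n^{-2}$ and sum over $n$. For almost every $Y_0$, the expression in brackets is almost surely $O(n^2)$. The sequence $Y_n$ is bounded, $-\log J_k\sim d\lambda_k$, and $\log n=o(\Lambda_n)$. Taking logarithms gives
$$\sum_{k\le n}\log q_{k,s_k}(Y_k)\le(d+o(1))\Lambda_n.\tag{3.7}$$

We now expand the left side, evaluating $\phi$ and its Jacobian matrix $\partial_w\phi$ at $(x_{k-1},w_{k-1})$. By (3.6),
$$\phi(x_k,w_k)=\phi-\sqrt{\lambda_k}\,(\partial_w\phi)g_{s_k}+o(\sqrt{\lambda_k}).$$
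Consequently,
$$\log q_{k,s_k}(Y_k)=\sqrt{\lambda_k}\langle g_{s_k},\phi\rangle-\lambda_k\Big(g_{s_k}^T(\partial_w\phi)g_{s_k}+\tfrac12\langle g_{s_k},\phi\rangle^2\Big)+o(\lambda_k).$$
The martingale parts have brackets $O(\Lambda_n)$, so (3.7) implies
$$-\int\Big(\operatorname{div}_w(\Sigma\phi)+\tfrac12\phi^T\Sigma\phi\Big)d\varrho\le d.$$
Replace $\phi$ by $-t\Sigma^{-1}\phi$ and optimize over $t\in\mathbb R$. This gives
$$\Big(\int\operatorname{div}_w\phi\,d\varrho\Big)^2\le2d\int\phi^T\Sigma^{-1}\phi\,d\varrho.$$
The Riesz representation theorem provides $A$. ∎

*Proof of Theorem 3.* We show that every limit point $\varrho$ has uniform $x$-marginal. The theorem then follows by changing weights. Below, $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$, and $\chi_E=\chi(e/E)$.

*Step 1: there is no mass on the boundary.* Both $A$ and $w$ are square integrable, so Lemma 5(c) extends by truncation to fields that are linear in $w$. It gives
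$$\mathbb E_\varrho[Aw^T\mid x]=I.\tag{3.8}$$
Hence $M(x)=\mathbb E_\varrho[ww^T\mid x]$ is positive definite for almost every $x$.

Let $\Gamma$ be a standard Gaussian vector, and put $u_\delta(x)=\mathbb E\operatorname{dist}(x+\delta\Gamma,K)$. This function is smooth, convex and $1$-Lipschitz. Apply Lemma 5(b) to $\psi=\chi_E\langle\nabla u_\delta(x),w\rangle$ and let $E\to\infty$. We get, uniformly in $\delta$,
$$\int\lambda_{\min}(M(x))\,\Delta u_\delta(x)\,d\varrho\le\int w^T\nabla^2u_\delta(x)\,w\,d\varrho\le C.$$

For $(x,\nu)\in\mathcal N$, let $H$ be the directional derivative of $\operatorname{dist}(\cdot,K)$ at $x$. It is positively homogeneous of degree one and satisfies $H\ge\langle\nu,\cdot\rangle^+$. As $\delta\to0$,
$$\delta\,\Delta u_\delta(x)=\mathbb E\big[\delta^{-1}\operatorname{dist}(x+\delta\Gamma,K)(\|\Gamma\|^2-d)\big]\longrightarrow\mathbb E\big[H(\Gamma)(\|\Gamma\|^2-d)\big]=\mathbb EH(\Gamma)>0.$$
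Fatou's lemma gives $\varrho(x\in\partial K)=0$.

We may therefore regard $\varrho$ as a probability measure on $\Omega=\operatorname{int}K\times\mathbb R^d$, with $e=\frac12\|w\|^2$. Apply Lemma 5(b) to $\chi_E\phi$ with $\phi\in C_c^\infty(\Omega)$, and recall Lemma 5(c). In the sense of distributions on $\Omega$,
$$\langle w,\nabla_x\varrho\rangle=0,\qquad\nabla_w\varrho=-A\varrho.\tag{3.9}$$

*Step 2: the case $\Sigma=\sigma^2I$.* By (3.8), the Cauchy–Schwarz inequality and Lemma 5,
$$d=\int\langle A,w\rangle\,d\varrho\le\Big(\frac{2d}{\sigma^2}\Big)^{1/2}\Big(\frac{d\sigma^2}2\Big)^{1/2}=d.$$
Equality forces $A=2w/\sigma^2$. The second equation in (3.9) then gives $\varrho=\pi\otimes N(0,\sigma^2I/2)$ for some measure $\pi$. The first gives $\nabla\pi=0$ in $\operatorname{int}K$, so $\pi$ is uniform.

*Step 3: reflection at a facet.* From now on, $K$ is a polytope. Take an open ball $B$, centered in the relative interior of a facet, such that $K\cap B$ is a half ball. Choose orthonormal coordinates in which $K\cap B=\{x^d\le0\}\cap B$. Let $R$ reverse the last coordinate, and write $w=(w',w^d)$.

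For $\phi\in C_c^\infty(B\times\{w^d\ne0\})$, put $\Phi(x,w)=\phi(x,w)+\phi(Rx,Rw)$. Split $\Phi=\Phi_{\rm odd}+\Phi_{\rm even}$ according to parity in $w^d$. The odd part vanishes on $\{x^d=0\}$, and the even part vanishes near $\{w^d=0\}$. Therefore
$$\psi=\chi_E\Big(\Phi_{\rm odd}(x,w)+\Phi_{\rm even}\big(x,w',\sqrt{(2e-\|w'\|^2)^+}\big)\Big)$$
is smooth and satisfies $\partial_{w^d}\psi=0$ on the facet. For large $E$, it equals $\Phi$ whenever $e=\frac12\|w\|^2$. Lemma 5(b) gives $\int\langle w,\nabla_x\Phi\rangle\,d\varrho=0$.

Equivalently, the sum of $\varrho$ and its mirror image solves the first equation of (3.9) in $B\times\{w^d\neq0\}$. This sum is thus invariant under free flight across the facet. Folding back, $\varrho$ is preserved by free flight with specular reflection at the facet.

*Step 4: uniformity.* For $t>0$, let $U_t\subset\Omega$ consist of the points whose billiard trajectory up to time $t$ has finitely many reflections, all in relative interiors of facets, and ends in $\Omega$. This set is open. It has full Lebesgue measure, since the billiard flow in a polytope is defined almost everywhere [3, Chapter 6].

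The time-$t$ map $F_t$ is injective on $U_t$. By (3.9) and Step 3, it preserves $\varrho$ there. Since the facets are flat, it has locally the form
$$F_t(x,w)=\big(Q(x+tw)+x',\ Qw\big),$$
with a constant orthogonal matrix $Q$ and a constant vector $x'$. Differentiating the identity $\varrho=F_t^*\varrho$ in the sense of distributions gives
$$\nabla_x\varrho=Q^TF_t^*\nabla_x\varrho,\qquad\nabla_w\varrho=tQ^TF_t^*\nabla_x\varrho+Q^TF_t^*\nabla_w\varrho.$$
Together with (3.9), this yields
$$t\,\nabla_x\varrho=\big(Q^TA\circ F_t-A\big)\varrho\qquad\text{on }U_t.\tag{3.10}$$

Every point of $\Omega$ belongs to $U_t$ for small $t$. So $\nabla_x\varrho$ is a Radon measure on $\Omega$, absolutely continuous with respect to $\varrho$. All first derivatives of $\varrho$ are now measures, and hence $\varrho$ has a Lebesgue density. In particular, $|\nabla_x\varrho|$ gives no mass to $\Omega\setminus U_t$. Taking total variations in (3.10), we obtain
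$$|\nabla_x\varrho|(\Omega)\le\frac2t\int\|A\|\,d\varrho\qquad\text{for every }t>0.$$
Let $t\to\infty$. Then $\nabla_x\varrho=0$, so the $x$-marginal of $\varrho$ is uniform. ∎

**Remark 3.** Take the triangle of Remark 2 and $\alpha_k\propto k^{-1/2}$. With constant damping, $\bar x_n$ diverges. With $\mu_k\propto k^{-1/10}$, it converges to a point of height at most $1/10$. With $\mu_k\propto k^{-1/4}$, from almost every initial state, it converges to the centroid, of height $1/3$. In all three cases $f(x_n)\to\min f$ almost surely.

## 4 Conclusion

We determined exactly when time averaged vSGD with nonincreasing step sizes converges on a convex body of minimizers, and identified its limit when the steps are not square summable. For power schedules, mSGD and NaSGD select the same minimizer as vSGD when $a-b<1/2$ and $a>3b$. When $a<3b$, they select the centroid of any polytope, whatever the nondegenerate noise covariance.

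Our results do not cover lower dimensional solution sets or the border $a+b=1$. On the line $a=3b$, we have not identified a limit. Theorem 3 leaves open curved solution sets with anisotropic noise, and prescribed null sets of initial states such as $\{v_0=0\}$.
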